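# One optimist is enough: The dynamical systems inside smooth markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth markets (SM-games) were proposed as a tractable alternative to general smooth games, which can express any dynamical system. We ask how many non-concave parameters a market needs in order to run a given flow on a closed manifold, and we answer exactly. The number depends only on the flow's fixed points. When these are finite in number, it is the largest geometric multiplicity of an eigenvalue with non-negative real part, or one if there is no such eigenvalue. The minimum is attained by three firms with bilinear interactions, which reproduce the flow exactly on an attracting manifold. In particular, a generic flow needs just two strongly concave firms and a third firm with a single parameter.

> *"Even apart from the instability due to speculation, there is the instability due to the characteristic of human nature that a large proportion of our positive activities depend on spontaneous **optimism** rather than on a mathematical expectation [...]"*
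> – from **The General Theory of Employment, Interest and Money** by Keynes (1936)

## 1 Introduction

A system of learners is easier to trust if its behavior can be inferred from its members. General smooth games offer no such guarantee. Balduzzi et al. (2020, lemma 1) make the point by showing that any dynamical system is gradient ascent in some game. They propose restricting to smooth markets, whose interactions are pairwise zero-sum. Markets are *legible*: the sentiment, or curvature, of a market is the sum of the sentiments of its firms. If every firm is concave, then trajectories draw together.

Learners are rarely all concave. One might still hope that a market which is nearly all concave has nearly as simple dynamics. We therefore ask: **how many non-concave parameters does a market need to run a given dynamical system?**

### 1.1 Overview

Section 2 calls a firm an **optimist** if its sentiment is not always negative, and measures a market by the number of parameters its optimists control. Section 3 derives an obstruction from legibility. The optimists' parameters must distinguish the fixed points, and must register every non-decaying mode at each of them.

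Section 4 states the main result, which is that **there is no other obstruction**. Dimension, chaos and even universal computation are available at the price of one parameter.

Section 5 builds the markets in three steps. Concave firms **(i)** store a memory of the optimist's recent past, **(ii)** act as brokers that supply arbitrary monotone forces through bilinear trades, and **(iii)** generate rotation by self-play. Section 6 shows that three firms are necessary, draws a consequence for minimax problems, and treats markets where every firm has one parameter.

### 1.2 Related work

Markets are known to cycle (Balduzzi et al., 2020, example 5). Letcher (2021) constructs a two-firm market where no reasonable algorithm converges, and Hsieh et al. (2021) find spurious attractors in minimax problems. Chua's circuit shows that a single active element can drive a passive network to chaos (Matsumoto, 1984). These works exhibit particular behaviors. We characterize all of them on closed manifolds.

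The closest work on learning is Andrade et al. (2021), who show that replicator dynamics on general matrix games approximate any flow over a finite horizon. The same dynamics are Turing complete (Andrade et al., 2023). Our embedding is exact for all time, uses only zero-sum bilinear interactions, and comes with a matching lower bound. Exact embedding theorems are known for competing species (Smale, 1976) and potential wells (Tao, 2017). We take from Tao the use of Nash's embedding theorem to realize flows.

Our obstruction is a form of the detectability test of Hautus (1970). The memory step draws on generic observability (Aeyels, 1981; Takens, 1981) and output-to-state stability (Sontag & Wang, 1997). The broker step starts from the representation of monotone operators by convex functions (Fitzpatrick, 1988), and the self-play step echoes their representation by saddle functions (Krauss, 1985). Both representations are static, whereas our brokers learn at a finite rate.

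### 1.3 Caveat

Time is continuous and attraction is local. The markets are built for the purpose, and we do not bound the size of the concave firms or the curvature of the optimist. The results describe what the market axioms permit. They do not describe what a typical GAN does.

### 1.4 Notation

Smooth means $C^\infty$. A function is strongly convex if its Hessian is $\succeq cI$ everywhere for some $c>0$. A **flow** is a smooth vector field $V$ on a compact manifold $M$ without boundary, of dimension $m\ge1$. Proofs are deferred to the appendix.

| object | notation |
|---|---|
| fixed points of $V$ | $\mathrm{Fix}$ |
| point $x$ and tangent vector $v$, carried by the flow for time $t$ | $x_t$, $v_t$ |
| increment of $f$ between two points $w,w'$ | $\Delta f=f(w')-f(w)$ |
| optimism needed to run $V$ | $\kappa(V)$ |

## 2 Markets and optimists

**Definition 1** (Balduzzi et al., 2020). An **SM-game** has firms with parameters $w_i\in\mathbb R^{d_i}$ and $C^2$ profits
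$$\pi_i(w)=f_i(w_i)+\sum_{j\ne i}g_{ij}(w_i,w_j),\qquad g_{ij}(w_i,w_j)+g_{ji}(w_j,w_i)=0.$$
Let $\xi_i=\nabla_{w_i}\pi_i$. Given learning rates $\eta_i>0$, the dynamics are $\dot w=\xi_\eta(w):=(\eta_i\xi_i(w))_i$.

The *sentiment* of firm $i$ in direction $v_i$ is $v_i^\top\nabla^2_{ii}\pi_i\,v_i$. Legibility is the following fact.

**Lemma 1** (Balduzzi et al., 2020). *The symmetric part $S$ of the Jacobian $J=D\xi$ is block diagonal, with blocks $\nabla^2_{ii}\pi_i$.*

**Definition 2.** Firm $i$ is **concave** if $\nabla^2_{ii}\pi_i(w)\prec0$ for all $w$. Otherwise it is an **optimist**. The **optimism** of a market is the total number of parameters controlled by optimists.

**Definition 3.** A market with given learning rates **contains** the flow $V$ if there is a smooth embedding $X$ of $M$ into parameter space with $DX\cdot V=\xi_\eta\circ X$. It contains $V$ **as an attractor** if, in addition, $X(M)$ attracts a neighborhood at a uniform exponential rate. We write $\kappa(V)$ for the least optimism of a market that contains $V$.

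The minimum is over any number of firms, any interactions and any learning rates.

## 3 Seeing like an optimist

Concave firms cannot sustain a disturbance by themselves. Any disturbance that persists must therefore show up in the parameters of an optimist.

**Definition 4.** A smooth map $h:M\to\mathbb R^k$ is a **detector** for $V$ if

- **(D1)** $h$ is injective on $\mathrm{Fix}$; and
- **(D2)** $Dh(p)v\neq0$ whenever $p\in\mathrm{Fix}$ and $v$ is a complex eigenvector of $DV(p)$ whose eigenvalue has non-negative real part.

**Proposition 2** (obstruction). *If a market contains $V$ through the embedding $X$, then it has an optimist, and the optimists' coordinates of $X$ form a detector.*

The obstruction looks weak. It ignores periodic orbits, the number of expanding directions along trajectories, and everything else that happens away from fixed points. It turns out to be complete.

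## 4 Every flow is a market

**Definition 5.** A **triangle market** of size $k$ has three firms, unit learning rates, and profits
$$
\begin{aligned}
\pi_0&=\tfrac\gamma2|w_0|^2-(w_1+w_2)^\top Bw_0,\\
\pi_1&=-\Phi(w_1)+w_1^\top Aw_2+w_1^\top Bw_0,\\
\pi_2&=-\Phi(w_2)+w_2^\top Aw_1+w_2^\top Bw_0,
\end{aligned}
$$
where $w_0\in\mathbb R^k$, $\gamma>0$, the matrix $A$ is antisymmetric, and $\Phi$ is smooth and strongly convex.

A triangle market is an SM-game with optimism $k$. Its interactions are bilinear, its optimist is quadratic, and its two concave firms are identical.

**Theorem 3** (characterization). *For every flow $V$ and every $k\ge1$, the following are equivalent:*

- **(a)** *some market with optimism at most $k$ contains $V$;*
- **(b)** *$V$ has a detector $h:M\to\mathbb R^k$;*
- **(c)** *some triangle market of size $k$ contains $V$ as an attractor.*

Any embedding of $M$ is a detector, so every flow is an attractor of some triangle market. Usually the required size can be read off by linear algebra.

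**Corollary 4** (counting optimists). *If $V$ has finitely many fixed points, then*
$$\kappa(V)=\max\Big(\{1\}\cup\big\{\dim_{\mathbb C}\ker\big(DV(p)-\lambda I\big)\ :\ p\in\mathrm{Fix},\ \operatorname{Re}\lambda\ge0\big\}\Big).$$

### 4.1 Examples

1. *Generic flows* have $\kappa=1$, in every dimension. Indeed, for an open dense set of flows the fixed points are finite in number and have simple eigenvalues.
2. *Flows without fixed points* have $\kappa=1$. These include the suspension of any diffeomorphism of a closed manifold. One such diffeomorphism simulates a universal Turing machine (Tao, 2017, proposition 1.10), and hence so does a triangle market of size one.
3. *Any flow with a clock attached* has $\kappa=1$, since $(V,1)$ has no fixed points on $M\times S^1$.
4. *Gradient ascent on the height function of the sphere $S^m$* has $\kappa=m$, since $DV=I$ at the south pole.
5. *Standing still* is the most expensive behavior on $M$. If $V=0$ then the detectors are exactly the embeddings, so $\kappa$ is the least dimension of a Euclidean space in which $M$ embeds.

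### 4.2 Diminishing returns do not help

Balduzzi et al. (2020) suggest controlling markets by requiring negative sentiment at large scales. The requirement does not affect theorem 3. Change the optimist's personal objective away from the attractor, so that it equals $-|w_0|^2$ for large $|w_0|$. The attractor survives. Moreover all trajectories become bounded, since the interactions cancel in
$$\tfrac12\tfrac{d}{dt}|w|^2=\sum_i\langle w_i,\nabla f_i(w_i)\rangle\le C-c|w|^2 .$$

## 5 Building a market

### 5.1 Memory

The first step finds coordinates in which only $k$ directions need increasing returns. These $k$ coordinates are a slightly perturbed detector. The others record the recent past, with weights that fade.

**Proposition 5** (memory). *Suppose $V$ has a detector with values in $\mathbb R^k$, where $k\ge1$. Then $M$ can be embedded in some $\mathbb R^d$ so that, for some $\gamma,\mu>0$ and $P=\operatorname{diag}(\gamma I_k,-\mu I_{d-k})$,*
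$$\langle P\Delta x-\Delta V,\Delta x\rangle\ge\mu|\Delta x|^2\qquad\text{for all }x,x'\in M.\tag{1}$$

In other words, the flow is a diagonal linear term minus a strongly monotone force.

### 5.2 Brokers

The monotone force is nonlinear and couples all coordinates at once. The second step has a concave **broker**, with parameters $z$, supply it through a bilinear trade.

**Theorem 6** (brokers). *Let $\zeta$ be a smooth, compactly supported vector field on $\mathbb R^d$ and let $P$ be a diagonal matrix. Suppose $F(w)=Pw-\zeta(w)$ satisfies $\langle\Delta F,\Delta w\rangle\ge\mu|\Delta w|^2$ on a bounded open set $U$, where $\mu>0$. Fix a compact $K\subset U$ and $\Lambda>0$.*

*Then there are a smooth strongly convex $\phi$, an antisymmetric $A$, a matrix $B\neq0$ and a smooth map $Z$ such that the system*
$$\dot w=Pw-B^\top z,\qquad \dot z=-\nabla\phi(z)+Az+Bw\tag{2}$$
*has the following property. Whenever $w\in K$, the error $e=z-Z(w)$ satisfies*
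$$\dot w=\zeta(w)-B^\top e,\qquad \tfrac{d}{dt}|e|^2\le-2\Lambda|e|^2 .$$

The broker holds a copy of $w$ and a copy of $F(w)$. Fitzpatrick's observation is that $\langle w,F(w)\rangle$ extends from the graph of a monotone map to a convex function. This would suffice for an infinitely fast broker. A broker with a finite learning rate lags behind. We give it extra coordinates that make $Z$ a scaled isometry. The lag then takes a form that $A$ and $\phi$ can cancel exactly.

### 5.3 Self-play

System (2) is not yet a market, because a firm cannot apply the rotation $Az$ to itself. Two copies of the firm can apply it to each other. In a triangle market, set $u=w_0/\sqrt2$, $y=(w_1+w_2)/2$ and $\delta=w_1-w_2$. Then $\dot\delta=-\nabla\Phi(w_1)+\nabla\Phi(w_2)-A\delta$. Hence, for some $c>0$ and uniformly on bounded sets,
$$\dot u=\gamma u-\sqrt2B^\top y,\qquad \dot y=-\nabla\Phi(y)+Ay+\sqrt2Bu+O(|\delta|^2),\qquad \tfrac{d}{dt}|\delta|^2\le-c|\delta|^2.\tag{3}$$
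The twins synchronize, and then behave as one firm with an internal rotation.

## 6 Fewer firms, smaller firms

The third firm is needed.

**Proposition 7** (two firms are not enough). *Suppose a market has two firms, one of which has $k$ parameters. Then its linearization at a fixed point has at most $k$ distinct eigenvalues with positive imaginary part.*

For example, take a generic flow with a fixed point that has two distinct conjugate pairs of non-real eigenvalues. Then $\kappa=1$, but no two-firm market with optimism one contains the flow.

Two *sides* suffice if we give up attraction.

**Corollary 8** (minimax). *Every flow $V$ occurs on an invariant manifold of gradient descent-ascent for a problem*
$$\min_x\max_y\ f(x)+x^\top Cy-g(y).$$
*Here $g$ is strongly convex, and $f$ is a concave quadratic in $\kappa(V)$ coordinates plus a strongly convex function of the rest.*

Finally, one may suspect that the complexity is hidden inside the large concave firms, and that breaking them up would remove it. It does not.

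**Theorem 9** (small firms). *Every flow is a $C^1$ limit of vector fields that are contained as attractors, through $C^1$ embeddings, in markets of the form*
$$\pi_i(w)=f_i(w_i)+\sum_jA_{ij}w_iw_j,\qquad w_i\in\mathbb R,\quad A^\top=-A,$$
*where $f_0$ is quadratic and every other $f_i$ is strongly concave.*

## 7 Discussion

Legibility turns facts about firms into facts about markets. When all firms are concave, it rules out every flow. Once there is an optimist, the only restriction that remains on invariant closed manifolds is proposition 2, and that restriction concerns fixed points alone. A regulator who has verified diminishing returns for all parameters but one has not excluded a single generic flow.

Guarantees for non-concave markets must therefore depend on how strong the optimism is, or on who trades with whom. Counting optimists is not enough. We do not know the least curvature $\gamma$ needed to run a given flow, nor when the manifold in corollary 8 can be made attracting.

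## References

- D. Aeyels. Generic observability of differentiable systems. *SIAM J. Control Optim.*, 1981.
- G. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.
- G. Andrade, R. Frongillo, G. Piliouras. No-regret learning in games is Turing complete. *EC*, 2023.
- D. Balduzzi, W. Czarnecki, T. Anthony, I. Gemp, E. Hughes, J. Leibo, G. Piliouras, T. Graepel. Smooth markets: A basic mechanism for organizing gradient-based learners. *ICLR*, 2020.
- G. Calafiore, S. Gaubert, C. Possieri. Log-sum-exp neural networks and posynomial models for convex and log-log-convex data. *IEEE TNNLS*, 2020.
- N. Fenichel. Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.*, 1971.
- N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 1979.
- S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. ANU*, 1988.
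- M. Ghomi. The problem of optimal smoothing for convex functions. *Proc. AMS*, 2002.
- M. Hautus. Stabilization, controllability and observability of linear autonomous systems. *Indag. Math.*, 1970.
- M. Hirsch, C. Pugh, M. Shub. *Invariant Manifolds*. Springer, 1977.
- Y.-P. Hsieh, P. Mertikopoulos, V. Cevher. The limits of min-max optimization algorithms. *ICML*, 2021.
- J. M. Keynes. *The General Theory of Employment, Interest and Money*. Macmillan, 1936.
- E. Krauss. A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. *Nonlinear Anal.*, 1985.
- A. Letcher. On the impossibility of global convergence in multi-loss optimization. *ICLR*, 2021.
- T. Matsumoto. A chaotic attractor from Chua's circuit. *IEEE Trans. Circuits Syst.*, 1984.
- J. Nash. The imbedding problem for Riemannian manifolds. *Ann. Math.*, 1956.
- S. Smale. On the differential equations of species in competition. *J. Math. Biol.*, 1976.
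- E. Sontag, Y. Wang. Output-to-state stability and detectability of nonlinear systems. *Systems Control Lett.*, 1997.
- F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898, 1981.
- T. Tao. On the universality of potential well dynamics. arXiv:1707.02389, 2017.

# APPENDIX

## A Proofs

### Proof of proposition 2

By lemma 1,
$$\langle\Delta\xi,\Delta w\rangle=\int_0^1\Delta w^\top S(w+t\Delta w)\,\Delta w\,dt<0$$
whenever $\Delta w$ is nonzero and vanishes in the optimists' coordinates.

Suppose there is no optimist. Then $\sum_i|\Delta w_i|^2/\eta_i$ has negative derivative along every pair of distinct trajectories. But it attains a positive maximum on $X(M)\times X(M)$, which is invariant in both directions of time. Its derivative vanishes there, a contradiction.

Two fixed points have $\Delta\xi=0$, so distinct fixed points differ in the optimists' coordinates. This is (D1).

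For (D2), differentiate $DX\cdot V=\xi_\eta\circ X$ at a fixed point $p$. It follows that $DX(p)$ maps an eigenvector of $DV(p)$ with eigenvalue $\lambda$ to a vector $v\neq0$ with $\eta_i(Jv)_i=\lambda v_i$ for all $i$. Thus
$$\operatorname{Re}\lambda\cdot\sum_i|v_i|^2/\eta_i=\operatorname{Re}(v^*Jv)=v^*Sv .$$
If $v$ vanishes in the optimists' coordinates, then the right side is negative, and so $\operatorname{Re}\lambda<0$. ∎

### Proof of proposition 5

We need two lemmas. The first says that moving points can be observed with no additional outputs.

**Lemma 10.** *If $V$ has a detector with values in $\mathbb R^k$, $k\geq1$, then it has one such that:*

1. *if $x\ne x'$, then $h(x_t)\ne h(x'_t)$ for some $t\in[0,1]$;*
2. *if $x\notin\mathrm{Fix}$ and $0\ne v\in T_xM$, then $Dh(x_t)v_t\ne0$ for some $t\in[0,1]$.*

*Proof.* Let $\mathcal E$ be the space of smooth real functions that vanish, with their first derivatives, on $\mathrm{Fix}$. It is closed in $C^\infty(M)$, so it is a Baire space. Adding an element of $\mathcal E$ to the first component $h^1$ of a detector preserves (D1) and (D2). Property 1 for pairs of fixed points is (D1).

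The remaining cases are indexed by the $2m$-dimensional manifold
$$\Omega=\{(x,x'):x\notin\mathrm{Fix},\ x'\ne x\}\ \sqcup\ \{(x,v):x\notin\mathrm{Fix},\ 0\ne v\in T_xM\}.$$
For $\omega\in\Omega$ and a smooth real function $u$, let $E_t(\omega,u)$ be $u(x_t)-u(x'_t)$ on the first piece and $Du(x_t)v_t$ on the second.

Fix $\omega_0\in\Omega$. Choose small times $t_0,\dots,t_{2m}\in[0,1]$ so that the points $x_{t_j}$ are distinct. On the first piece we also require that they differ from all the $x'_{t_l}$. Bump functions near the points $x_{t_l}$ give $u_0,\dots,u_{2m}\in\mathcal E$ with $E_{t_j}(\omega_0,u_l)=\delta_{jl}$. The matrix $(E_{t_j}(\omega,u_l))_{jl}$ stays invertible on a compact neighborhood $N$ of $\omega_0$.

Call $u\in\mathcal E$ *good on $N$* if for each $\omega\in N$ some $E_{t_j}(\omega,h^1+u)$ is nonzero. This is an open condition. To see that it is dense, fix $u$ and consider the equations
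$$E_{t_j}\Big(\omega,\ h^1+u+\sum_lc_lu_l\Big)=0,\qquad j=0,\dots,2m.$$
They determine $c\in\mathbb R^{2m+1}$ as a smooth function of $\omega\in N$. Its image has measure zero since $\dim\Omega=2m$. So $u+\sum_lc_lu_l$ is good on $N$ for almost every $c$.

Countably many sets $N$ cover $\Omega$. By Baire's theorem, some $u$ is good on all of them. ∎

Fix such an $h$ and any embedding of $M$ in a Euclidean space. For a pair $(x,x')$ write
$$a_t=|x'_t-x_t|^2,\qquad b_t=|h(x'_t)-h(x_t)|^2 .$$

**Lemma 11.** *There are $T,C>0$ such that $a_T\le\frac12a_0+C\int_0^Tb_t\,dt$ for all pairs.*

*Proof.* Let $\mathcal N$ be the set of tangent vectors $v$, based at fixed points $p$, with $Dh(p)v_t=0$ for all $t$. It is closed and invariant. Its fiber over $p$ is a $DV(p)$-invariant subspace of $\ker Dh(p)$. By (D2), all eigenvalues on this subspace have negative real part. Hence $v_t\to0$ for each $v\in\mathcal N$.

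The unit vectors in $\mathcal N$ form a compact set. So there is a $T_0$ such that each $v\in\mathcal N$ has $|v_t|\le\frac12|v|$ for some $t\in[1,T_0]$. Iterating gives uniform exponential decay. Fix $T\ge1$ with $|v_T|\le\frac12|v|$ on all of $\mathcal N$.

Suppose no $C$ works for this $T$. Since $a_T/a_0$ is bounded, there is a sequence of pairs of distinct points with
$$a_T/a_0>\tfrac12\qquad\text{and}\qquad a_0^{-1}\int_0^Tb_t\,dt\to0 .$$
Pass to a subsequence converging to $(x,x')$. If $x\ne x'$, then the limit pair has $b_t=0$ on $[0,T]$, contrary to lemma 10(1).

So $x=x'$, and we may assume that the normalized chords converge to a unit vector $v\in T_xM$. Then $|v_T|^2\ge\frac12$, and $Dh(x_t)v_t=0$ on $[0,T]$. By lemma 10(2), $x$ is fixed. The function $Dh(x)v_t=Dh(x)e^{tDV(x)}v$ is analytic in $t$, so $v\in\mathcal N$. Thus $|v_T|^2\le\frac14$, a contradiction. ∎

We now prove the proposition. Let $\mathcal L$ differentiate a function of $(x,x')$ as both points follow the flow, so that $\mathcal La_t=\partial_ta_t$ and $\mathcal Lb_t=\partial_tb_t$. For $t\in[-T,0]$ put
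$$q_t=(2T+t)\,a_t+2TC\,(T+t)\,b_t .$$
Integration by parts gives
$$\int_{-T}^0\mathcal Lq_t\,dt=2T\Big(a_0-\tfrac12a_{-T}-C\int_{-T}^0b_t\,dt\Big)-\int_{-T}^0a_t\,dt+2T^2C\,b_0 .$$
The bracket is non-positive, by lemma 11 applied to $(x_{-T},x'_{-T})$. The flow is uniformly bi-Lipschitz over bounded times, so $\int_{-T}^0a_t\,dt\ge3c\,a_0$ for some $c>0$.

Next we discretize. The first two $t$-derivatives of $a_t$ and $b_t$ are sums of products of two increments of smooth functions. Hence $|\partial_t\mathcal Lq_t|\le C'a_0$, uniformly over pairs and $t\in[-T,0]$. A sufficiently fine Riemann sum $Q=\frac Tn\sum_{j=1}^n q_{t_j}$ therefore satisfies
$$\mathcal LQ\le-2c\,a_0+2T^2C\,b_0$$
for all pairs. Also $\mathcal Lb_0\le C''\sqrt{a_0b_0}\le c\,a_0+C'''b_0$.

Observe that $b_0+Q=|\Delta X|^2$, where $X(x)$ lists $h(x)$ followed by suitable multiples of the $x_{t_j}$ and $h(x_{t_j})$. The multiples of $x_{t_j}$ are positive. So $X$ is an embedding and $|\Delta X|^2$ is comparable to $a_0$. Adding the two bounds gives $\gamma,\mu>0$ with
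$$\tfrac12\mathcal L|\Delta X|^2\le-2\mu|\Delta X|^2+\gamma|\Delta h|^2 .$$
Identify $M$ with $X(M)$. The left side becomes $\langle\Delta V,\Delta x\rangle$. Since $\langle P\Delta x,\Delta x\rangle\ge\gamma|\Delta h|^2-\mu|\Delta x|^2$, inequality (1) follows. ∎

### Proof of theorem 6

We first prove an extension lemma. The final gluing step follows Ghomi (2002).

**Lemma 12.** *Let $Y,G:\mathbb R^d\to\mathbb R^N$ and $\psi:\mathbb R^d\to\mathbb R$ be smooth, where the first $d$ coordinates of $Y(w)$ are $w$. Suppose that, for some $c>0$,*
$$\Delta\psi-\langle G(w),\Delta Y\rangle\ge c|\Delta Y|^2\tag{4}$$
*for all $w,w'$ in an open set $U$. Then for each compact $K\subset U$ there is a smooth $\phi:\mathbb R^N\to\mathbb R$ with $\nabla^2\phi\succeq cI$ everywhere and $\nabla\phi\circ Y=G$ on $K$.*

*Proof.* Subtract $\frac c2|Y|^2$ from $\psi$ and $cY$ from $G$. Then (4) holds with constant $c/2$, and it suffices to find a smooth convex $\phi$ for the new data.

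The left side of (4) is minimized at $w'=w$, so $\nabla\psi=DY^\top G$ on $U$. For $y\in\mathbb R^N$ with first $d$ coordinates $w$, put
$$\phi_1(y)=\psi(w)+\langle G(w),y-Y(w)\rangle+L|y-Y(w)|^2 .$$
Then $\phi_1\circ Y=\psi$ and $\nabla\phi_1\circ Y=G$ on $U$. By (4) and Taylor's theorem, $\nabla^2\phi_1$ is positive definite on the tangent spaces of $Y(U)$. The last term of $\phi_1$ contributes a positive semidefinite form whose kernel is exactly the tangent space. So for large $L$, the Hessian is positive definite on $Y(K)$, and hence within some distance $2r$ of $Y(K)$.

We claim that
$$\phi_1(y')\ge\phi_1(y)+\langle\nabla\phi_1(y),y'-y\rangle$$
for all $y,y'$ in a sufficiently thin compact neighborhood $O$ of $Y(K)$. For $|y'-y|\le r$ this follows from the Hessian bound. For $|y'-y|\ge r$ it follows by continuity, since (4) gives a positive margin on $Y(K)$.

Let $\phi_2$ be the maximum of the tangent planes of $\phi_1$ at points of $O$. It is finite and convex on $\mathbb R^N$, and it equals $\phi_1$ on $O$. Let $\phi_3$ be a mollification of $\phi_2$. Let $\chi$ be a smooth cutoff that equals one near $Y(K)$ and is supported in the interior of $O$. Set $\phi=\chi\phi_2+(1-\chi)\phi_3$.

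This function is smooth and equals $\phi_1$ near $Y(K)$. Off the support of $\chi$ it equals the convex function $\phi_3$. On the support of $\chi$ it tends to $\phi_1$ in $C^2$ as the mollifier shrinks, so its Hessian there is eventually positive definite. ∎

We use the theorem of Nash (1956): every smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space. Since $DF$ is bounded, $(b-1)I-DF^\top DF$ is a Riemannian metric on $\mathbb R^d$ for a large constant $b$. Let $H$ be an isometric embedding for this metric. Then
$$Y(w)=\big(w,F(w),H(w)\big)\qquad\text{satisfies}\qquad DY^\top DY=bI,$$
and in particular $|\Delta Y|^2\le b|\Delta w|^2$.

Let $\eta$ be large, and put $s=b/\eta$. For $y=(p,q,r)$, split like $Y$, define
$$A_0y=\tfrac{1-s}2\,(q,-p,0),\qquad B_0w=(0,w,0).$$
The matrix $A_0$ is antisymmetric. Consider the system
$$\dot w=Pw-B_0^\top y,\qquad \dot y=\eta\big(-\nabla\phi_0(y)+A_0y+B_0w\big).\tag{5}$$
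On the graph $y=Y(w)$, the first equation reads $\dot w=\zeta(w)$. The system is tangent to the graph provided $\nabla\phi_0\circ Y$ equals
$$G(w):=A_0Y(w)+B_0w-\eta^{-1}DY(w)\zeta(w).$$

*Existence of $\phi_0$.* Let $R=\langle DY(w)\zeta(w),\ \Delta Y-DY(w)\Delta w\rangle$. On $U$ we have $|R|\le C|\Delta w|^2$, with $C$ independent of $\eta$. Using $DY^\top DY=bI$ and $\zeta=Pw-F$,
$$
\begin{aligned}
\langle G(w),\Delta Y\rangle&=\tfrac{1-s}2\langle F(w),\Delta w\rangle+\tfrac{1+s}2\langle w,\Delta F\rangle-s\langle\zeta(w),\Delta w\rangle-R/\eta\\
&=\tfrac{1+s}2\big(\langle F(w),\Delta w\rangle+\langle w,\Delta F\rangle\big)-s\langle Pw,\Delta w\rangle-R/\eta .
\end{aligned}
$$
Set $\psi(w)=\frac{1+s}2\langle w,F(w)\rangle-\frac s2\langle w,Pw\rangle$. Then
$$\Delta\psi-\langle G(w),\Delta Y\rangle=\tfrac{1+s}2\langle\Delta F,\Delta w\rangle-\tfrac s2\langle P\Delta w,\Delta w\rangle+R/\eta .$$
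For large $\eta$ the right side is at least $\frac\mu4|\Delta w|^2\ge c|\Delta Y|^2$, where $c=\mu/(4b)$ does not depend on $\eta$. Lemma 12 provides $\phi_0$ with $\nabla^2\phi_0\succeq cI$ and $\nabla\phi_0\circ Y=G$ on $K$.

*Decay of the error.* Let $e_0=y-Y(w)$. For $w\in K$, system (5) gives $\dot w=\zeta(w)-B_0^\top e_0$ and
$$\dot e_0=-\eta\big(\nabla\phi_0(y)-\nabla\phi_0(Y(w))\big)+\eta A_0e_0+DY(w)B_0^\top e_0 .$$
Hence $\frac12\frac d{dt}|e_0|^2\le-(\eta c-\sqrt b)|e_0|^2$. Take $\eta$ large enough that $\eta c-\sqrt b\ge\Lambda$.

Finally, substitute $z=y/\sqrt\eta$. System (5) becomes (2), with $\phi(z)=\phi_0(\sqrt\eta z)$, $A=\eta A_0$, $B=\sqrt\eta B_0$ and $Z=Y/\sqrt\eta$. ∎

### Proof of theorem 3

Clearly (c) implies (a). Proposition 2 shows that (a) implies (b), after padding the detector with zeros. Assume (b), and embed $M\subset\mathbb R^d$ as in proposition 5.

*Step 1: thicken the flow.* Let $U$ be the open tubular neighborhood of $M$ of small radius $\rho$. Write its points as $w=x+n$, with $x\in M$ and $n$ normal to $M$ at $x$. Define $\zeta(w)=V(x)-\Lambda n$ on $U$, and extend it smoothly with compact support. On $U$,
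$$F(w)=Pw-\zeta(w)=\big(Px-V(x)\big)+(P+\Lambda I)n .$$
By (1), there is a $C$ independent of $\Lambda$ and $\rho$ with
$$\langle\Delta F,\Delta w\rangle\ge\mu|\Delta x|^2-C|\Delta x||\Delta n|+(\Lambda-C)|\Delta n|^2+\Lambda\langle\Delta n,\Delta x\rangle .$$
The normal component of a chord of $M$, at either endpoint, is $O(|\Delta x|^2)$. Hence $|\langle\Delta n,\Delta x\rangle|\le C\rho|\Delta x|^2$, after enlarging $C$. Choose $\Lambda\geq1$ large and then $\rho$ small. We obtain
$$\langle\Delta F,\Delta w\rangle\ge\tfrac\mu2\big(|\Delta x|^2+|\Delta n|^2\big)\ge\tfrac\mu4|\Delta w|^2 .$$

*Step 2: add a broker.* Apply theorem 6 with $K=\{|n|\le\rho/2\}$. The manifold $\widehat M=\{(x,Z(x)):x\in M\}$ is invariant under (2) and carries the flow $V$. Near $\widehat M$, the function $W=|n|^2+\|B\|^2|e|^2$ is smooth and comparable to the squared distance from $\widehat M$. Since $\nabla_w|n|^2=2n$ and $n\perp V(x)$,
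$$\dot W\le-2\Lambda|n|^2+2\|B\||n||e|-2\Lambda\|B\|^2|e|^2\le-(2\Lambda-1)W\tag{6}$$
whenever $w\in K$. So $\{W<\rho^2/4\}$ is forward invariant, and it is attracted exponentially to $\widehat M$.

*Step 3: self-play.* Split $w=(u,\bar w)$ with $u\in\mathbb R^k$. Put $y=(\bar w,z)$ and $\Phi(y)=\frac\mu2|\bar w|^2+\phi(z)$. The coupling between $\bar w$ and $z$ in (2) is antisymmetric, so it can be absorbed into $A$. Thus (2) is system (3) with $\delta=0$, for a suitable triangle market of size $k$.

This market contains $V$ on $\widehat M\times\{\delta=0\}$. Near that manifold, (3) and (6) give
$$\tfrac d{dt}\big(W+|\delta|^2\big)\le-W-c|\delta|^2+O\big(\sqrt W\,|\delta|^2\big).$$
So $W+|\delta|^2$ decays exponentially whenever it starts small. This proves (c). ∎

### Proof of corollary 4

Let $k$ be the right side of the formula. Proposition 2 gives $\kappa(V)\ge k$, because the derivative of a detector is injective on each of the listed eigenspaces.

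Conversely, fix a complex subspace of $\mathbb C^m$ of dimension at most $k$. A $k\times m$ matrix is injective on it whenever a certain minor is nonzero. The minor is a nonzero polynomial in the entries, so it is nonzero for almost every real matrix. Hence at each fixed point some real matrix is injective on all the listed eigenspaces. Use bump functions to build an $h$ that has these derivatives, and distinct values, at the fixed points. Then $h$ is a detector and theorem 3 applies. ∎

### Proof of proposition 7

Let firm 1 have $k$ parameters. Put $L=D\xi_\eta$ and $\Sigma=\operatorname{diag}(I_k/\eta_1,-I/\eta_2)$. The zero-sum condition makes $\Sigma L$ symmetric. If $Lv=\lambda v$ and $Lv'=\lambda'v'$, it follows that $(\lambda'-\bar\lambda)\,v^*\Sigma v'=0$.

So the Hermitian form $\Sigma$ vanishes on the span of the eigenvectors whose eigenvalues have positive imaginary part. The form is negative definite on the coordinates of firm 2, which have codimension $k$. The span therefore has dimension at most $k$. ∎

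### Proof of corollary 8

Take the system (2) built in the proof of theorem 3, with $k=\kappa(V)$. It has the form $\dot x=-\nabla\Psi(x)+\bar Ax$, where $\bar A$ is antisymmetric. Here $\Psi$ is $-\frac\gamma2|\Pi x|^2$ plus a strongly convex function of the other coordinates, and $\Pi$ projects onto the first $k$. Consider the objective
$$\Psi(x)-\Psi(y)-x^\top\bar Ay-\gamma|\Pi(x-y)|^2 .$$
It has the stated form, with $f(x)=\Psi(x)-\gamma|\Pi x|^2$ and $g(y)=\Psi(y)+\gamma|\Pi y|^2$. At points with $x=y$, descent in $x$ and ascent in $y$ both have velocity $-\nabla\Psi(x)+\bar Ax$. So the diagonal is invariant and carries system (2). ∎

### Proof of theorem 9

Log-sum-exp functions approximate convex functions uniformly (Calafiore et al., 2020). We need two derivatives as well.

**Lemma 13.** *On any closed ball in $\mathbb R^N$, a smooth strongly convex function $g$ is a $C^2$ limit of functions $\epsilon\log\sum_je^{\ell_j/\epsilon}$, where $\epsilon>0$ and the finitely many $\ell_j$ are affine.*

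*Proof.* Let $\ell_y$ be the tangent plane of $g$ at $y$. By Taylor's theorem, $g(z)-\ell_y(z)=(y-z)^\top Q(z,y)(y-z)$, where $Q$ is smooth and $Q\succeq cI$ for some $c>0$. Let $\chi\ge0$ be a smooth, compactly supported function equal to one near the ball. Substituting $y=z+\sqrt\epsilon\,u$ gives
$$\epsilon\log\Big(\epsilon^{-N/2}\!\int\chi(y)e^{\ell_y(z)/\epsilon}dy\Big)=g(z)+\epsilon\log\int\chi(z+\sqrt\epsilon u)\,e^{-u^\top Q(z,z+\sqrt\epsilon u)u}\,du .$$
The last integral is bounded away from zero on the ball, uniformly for small $\epsilon$. Its integrand and the first two $z$-derivatives of the integrand are bounded by $C(1+|u|^4)e^{-c|u|^2}$. So the left side is $g+O(\epsilon)$ in $C^2$.

For fixed $\epsilon$, Riemann sums for the integral on the left converge in $C^2$. Drop the terms with zero weight and absorb the other weights into the $\ell_y$. ∎

We use two standard results.

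- **Persistence** (Fenichel, 1971; Hirsch et al., 1977). Suppose a vector field has a compact invariant manifold without boundary. Suppose that, for some $t>0$, the linearized time-$t$ map has norm on the normal bundle below both 1 and its least stretch factor on the tangent bundle. Then every sufficiently $C^1$-close field has a $C^1$-close invariant manifold, which attracts a neighborhood exponentially.
- **Slow manifolds** (Fenichel, 1979). Consider a smooth system $\dot x=a(x,y)$, $\sigma\dot y=b(x,y)$. Suppose that, for $x$ in a closed ball, $b$ vanishes on a smooth graph $y_0(x)$ along which all eigenvalues of $D_yb$ have negative real part. Then for small $\sigma>0$ there is a locally invariant graph $y_\sigma$, which attracts nearby trajectories exponentially with asymptotic phase. Moreover $y_\sigma\to y_0$ in $C^1$ as $\sigma\to0$.

Flows with $\kappa=1$ are dense, so assume $\kappa(V)=1$. Take the system (2) built in the proof of theorem 3. By (6), normal vectors to $\widehat M$ contract at exponential rate at least $\Lambda-\frac12$. The tangential rates depend only on $V$. Hence persistence applies if $\Lambda$ was chosen large.

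The perturbed manifold is a $C^1$-small graph over $\widehat M$. Its dynamics, read through the smooth tubular projection onto $\widehat M$, are $C^1$-close to $V$. It therefore suffices to reproduce (2), up to a small $C^1$ error on a ball around $\widehat M$, on a slow manifold of a market of the required form.

Write $\phi(z)=\frac c2|z|^2+g(z)$, with $c>0$ and $g$ strongly convex. Approximate $g$ in $C^2$ by $\tilde g=\epsilon\log\sum_je^{\ell_j/\epsilon}$, where $\ell_j(z)=\langle a_j,z\rangle+b_j$. Introduce scalars $p_j>0$ and $r$, and for $\nu,\sigma>0$ consider
$$
\begin{aligned}
\dot w&=Pw-B^\top z,&\qquad \sigma\dot p_j&=\langle a_j,z\rangle+b_j-r-\epsilon\log p_j,\\
\dot z&=-cz-\textstyle\sum_jp_ja_j+Az+Bw,&\qquad \sigma\dot r&=\textstyle\sum_jp_j-1-\nu r .
\end{aligned}
$$
Treat each coordinate as a firm, and give $p_j$ and $r$ learning rate $1/\sigma$. All couplings between distinct firms are linear and antisymmetric. The first coordinate of $w$ has a convex quadratic personal objective. Every other personal objective has negative second derivative.

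The fast variables are at rest when $p_j=e^{(\ell_j(z)-r)/\epsilon}$ and $\sum_jp_j=1+\nu r$. For $\nu=0$ this gives $r=\tilde g(z)$ and $\sum_jp_ja_j=\nabla\tilde g(z)$. By the implicit function theorem the rest point depends smoothly on $(z,\nu)$. So $\sum_jp_ja_j$ is $C^1$-close to $\nabla\tilde g$ for small $\nu>0$.

Fix such a $\nu$. The Jacobian of the fast system has negative definite symmetric part, so the slow manifold theorem applies. For small $\sigma$, the dynamics on the slow manifold are as close to (2) in $C^1$ as we wish.

Finally, each $p_j$ stays in a compact subinterval of $(0,\infty)$ near the attractor. Modify its personal objective outside that interval so that it is smooth and strongly concave on $\mathbb R$. ∎
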